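\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Tm}{T_{\min}}

\title{Over-Relaxation of Relative Inexact Proximal Gradient Methods:\\
Acceleration and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the proximal gradient method with a constant proximal parameter, no momentum, and steps computed to a fixed relative tolerance $\sigma\in(0,1)$. We prove that over-relaxation alone accelerates it for every such tolerance. We also determine the order of the speed lost to inexactness. The best rate exponent $p(\sigma)$ attainable with predetermined relaxation parameters satisfies $p(\sigma)>1$ and $\log_2(1+\sqrt2)-p(\sigma)=\Theta(\sqrt\sigma)$. Thus every positive tolerance changes the exponent, whereas for momentum methods it changes only the constant. The silver schedule, which has the optimal rate for exact gradient descent, can produce exponentially large errors however much it is damped. Combined with an explicit test on the smooth term, our schedules give a method with convergent iterates that needs only a locally Lipschitz gradient.
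\end{abstract}

\noindent{\bf Keywords} Iteration complexity $\cdot$ Lower bounds $\cdot$ Over-relaxation $\cdot$ Proximal gradient method $\cdot$ Relative error rule

\noindent{\bf Mathematics Subject Classification} 65K05 $\cdot$ 90C25 $\cdot$ 90C60

\section{Introduction}

We consider the composite problem
\begin{equation}\label{prob}
\min_{x\in\mathbb E}\ F(x):=f(x)+g(x)
\end{equation}
on a Euclidean space $\mathbb E$. Here $f:\mathbb E\to\mathbb R$ is convex and continuously differentiable, and $g$ is proper, closed and convex. The set $S_*$ of minimizers is assumed nonempty. We write $F_*$ for the minimal value and $R:=\operatorname{dist}(x_0,S_*)$. The relaxed proximal gradient method is
\begin{equation}\label{iter}
y_k\approx\operatorname{prox}_{\lambda g}\big(x_{k-1}-\lambda\nabla f(x_{k-1})\big),\qquad
x_k=x_{k-1}+\beta_k(y_k-x_{k-1}).
\end{equation}
A new trial value of $\lambda$ requires a new proximal evaluation, while a new value of $\beta_k$ does not. Explicit linesearches \cite{BN} therefore fix $\lambda$ and adjust $\beta_k$.

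Bello-Cruz, Gon\c calves, Melo and Mohr \cite{BGMM} combined such a linesearch, over $\beta_k\in(0,1]$, with a relative error rule for $y_k$. Under Lipschitz assumptions they obtained the rate $O(1/k)$ for the objective and the bound $O(\eta^{-2})$ for reaching an $\eta$-approximate stationary point. They suggested that values $\beta_k>1$ might accelerate the method, and noted that their analysis does not reach this case.

This paper determines how much acceleration predetermined over-relaxation provides. We measure inexactness by the condition of Solodov and Svaiter \cite{SS},
\begin{equation}\label{hpe}
\frac{x_{k-1}-y_k}{\lambda}\in\partial_{\ve_k}F(y_k),\qquad 2\lambda\ve_k\le\sigma\|x_{k-1}-y_k\|^2 .
\end{equation}
It covers both the error in the proximal subproblem and the linearization error of $f$. Section~\ref{sec:inexact} derives it from the rules of \cite{BGMM}.

A \emph{schedule} of length $N$ is a vector $(\beta_1,\dots,\beta_N)\ge0$. Since $\beta_N$ does not affect $y_N$, we always set $\beta_N=1$. A \emph{$\sigma$-run} of a schedule is any sequence that satisfies \eqref{hpe} and the update for $x_k$ in \eqref{iter}. Put
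\[
\rho:=1+\sqrt2,\qquad p_*:=\log_2\rho\approx1.2716,\qquad q_*:=1/p_*\approx0.7864 .
\]

\begin{theorem}[Square-Root Law]\label{main}
There is an absolute constant $c_0>0$ with the following property. For each $\sigma\in(0,1)$ there are $C_\sigma,c_\sigma>0$ such that, for all $N\ge1$:
\begin{itemize}
\item[\rm(a)] There is an explicit schedule of length $N$, depending only on $N$ and $\sigma$, all of whose $\sigma$-runs satisfy
\[
F(y_N)-F_*\le\frac{C_\sigma R^2}{\lambda N^{1/q_\sigma}},\qquad
q_\sigma:=\min\Big\{q_*+256\sqrt\sigma,\ 1-\frac{1-\sigma}{210}\Big\}.
\]
\item[\rm(b)] Every schedule of length $N$ has a $\sigma$-run, with $\lambda=1$ and $R\le1$, for which
\[
F(y_N)-F_*\ge c_\sigma N^{-1/(q_*+c_0\sqrt\sigma)} .
\]
In this run $\nabla f$ is $(\sigma/2)$-Lipschitz and is evaluated exactly. The function $g$ is the indicator of a nonnegative orthant, and only the projections are inexact.
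\end{itemize}
\end{theorem}

Let $p(\sigma)$ be the supremum of the exponents $p$ for which schedules can guarantee an error $O(R^2/(\lambda N^p))$ in all dimensions. Theorem~\ref{main} gives
\[
1<p(\sigma)<p_*\quad\text{for all }\sigma\in(0,1),\qquad p_*-p(\sigma)=\Theta(\sqrt\sigma).
\]

Earlier acceleration theorems for long steps concern exact computations. Altschuler and Parrilo \cite{AP} obtained the exponent $p_*$ for gradient descent with their silver schedule. Bok and Altschuler \cite{BA} extended this to the exact proximal gradient method by varying $\lambda$. The upper bound closest to ours is that of Wang, Ma, Yang and Zhou \cite{WMYZ}, who reach $p_*$ by relaxation when $f=0$ and $\sigma=0$. Following Ma and Chen \cite{MC}, Ye and Liu \cite{YL} proved that $p_*$ is the optimal exponent for predetermined steps, and Jeong and Hong \cite{JH} made this sharp up to a constant factor. Vernimmen and Glineur \cite{VG} examined long steps under relative gradient errors numerically.

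To our knowledge, no improvement of the exponent $1$ by relaxation was known under \eqref{hpe} for any fixed $\sigma>0$, and no lower bound separated that case from $\sigma=0$. Momentum behaves differently: it retains the faster rate $O(1/N^2)$ under fixed relative tolerances \cite{MS,BGK}.

We borrow two devices. The first is the joining of schedules by a long step, from \cite{AP,GSW,ZJ}. The second is the hard function of \cite{YL}, which turns the gradient just before a selected long step. The new ingredients are a \emph{defect} that records how errors accumulate in a schedule, schedules that keep it bounded, and a lower bound in which each error starts a new hard instance.

Informally, the square root arises from a balance. Tolerating a defect $d$ shortens the long steps by a fraction of order $d$. Keeping the defect below $d$ requires abandoning the silver pattern on a fraction of order $\sigma/d$ of the schedule.

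Section~\ref{sec:prel} collects auxiliary facts, and Section~\ref{sec:inexact} treats the error rule. Section~\ref{sec:method} constructs the schedules and states the method. The upper bounds are proved in Section~\ref{sec:conv} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

Replacing $(f,g)$ by $(\lambda f,\lambda g)$, we take $\lambda=1$ unless stated otherwise. We write $G_k:=x_{k-1}-y_k$ and $s_+:=\max\{s,0\}$.

Recall that $w\in\partial_\ve g(x)$ means that $x\in\dom g$ and $g(u)\ge g(x)+\la w,u-x\ra-\ve$ for all $u$. It follows that $\partial_\ve f(y)+\partial_{\ve'}g(y)\subseteq\partial_{\ve+\ve'}F(y)$. It also follows that, for $y\in\dom g$,
\begin{equation}\label{transport}
w\in\partial_\ve g(x)\ \Longrightarrow\ w\in\partial_{\ve'}g(y),\quad \ve':=\ve+g(y)-g(x)-\la w,y-x\ra\ge0 .
\end{equation}

The next lemma is a strict form of the inequality behind the silver exponent in \cite{GSW,ZJ}. Let $t_*:=1/\rho=\sqrt2-1$ and $r_0(t):=(1-t)/(1+t)$. Then $r_0(t_*)=t_*$ and $t_*^{q_*}=1/2$.

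\begin{lemma}[Silver Inequality]\label{lem:silver}
The function $E(t):=t^{q_*}+r_0(t)^{q_*}-1$ is positive on $(0,1)\setminus\{t_*\}$. Moreover, $E(t_*)=E'(t_*)=0$ and $E''(t_*)>0$.
\end{lemma}
\begin{proof}
Write $q=q_*$. The derivative $E'$ is a smooth positive multiple of $e^{\psi}-1$, where
\[
\psi(t):=(1-q)\log\frac{1-t}{t}+(1+q)\log(1+t)-\log2 .
\]
We have $\psi(0+)=+\infty$, $\psi(t_*)=0$ and $\psi(1-)=-\infty$. The sign of $\psi'$ is that of the concave quadratic $(1+q)t(1-t)-(1-q)(1+t)$. This quadratic is positive at $t_*$ because $q>1/\sqrt2$. Hence $E'$ has the sign pattern $+,-,+,-$, and its middle zero $t_*$ is simple. Since $E(0)=E(t_*)=E(1)=0$, the claims follow.
\end{proof}

\section{Inexact Proximal Solutions}\label{sec:inexact}

Fix $\tau\in(0,1)$, $\alpha\in(0,1-\tau]$, $\gamma_1>1$ and $\gamma_2\ge1$. Given $x$, the rule of \cite{BGMM} accepts a triple $(\tilde x,v,\ve)$ and returns $y:=\tilde x-v$ when
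\begin{gather}
v\in\nabla f(x)+\partial_\ve g(\tilde x)+\tilde x-x,\label{R1}\\
g(y)-g(\tilde x)-\la\nabla f(x),v\ra+\tfrac{1+\gamma_1}2\|v\|^2+(1+\gamma_2)\ve\le\tfrac{1-\tau-\alpha}2\|x-\tilde x\|^2 .\label{R2}
\end{gather}
Their linesearch inequality at $\beta=1$ reads
\begin{equation}\label{R3}
e_f:=f(y)-f(x)-\la\nabla f(x),y-x\ra\le\tfrac\tau2\|x-\tilde x\|^2+\tfrac{\gamma_1}2\|v\|^2+\gamma_2\ve .
\end{equation}
None of these conditions requires $x\in\dom g$. This matters because long steps may leave $\dom g$.

\begin{lemma}[Reduction to One Tolerance]\label{lem:rule}
Assume \eqref{R1}--\eqref{R2}, and let $G:=x-y$.
\begin{itemize}
\item[\rm(a)] $G-\nabla f(x)\in\partial_{e_g}g(y)$ for some $e_g\le\|G\|^2/2$.
\item[\rm(b)] If \eqref{R3} holds, then $(x,y)$ satisfies \eqref{hpe} with $\sigma:=1-\alpha(1-\gamma_1^{-1/2})^2$.
\item[\rm(c)] If $\nabla f$ is $(\tau/2)$-Lipschitz on the segment $[x,y]$, then \eqref{R3} holds.
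\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{R1} and \eqref{transport}, the inclusion in (a) holds with
$e_g:=\ve+g(y)-g(\tilde x)+\la G-\nabla f(x),v\ra$. Since $x-\tilde x=G-v$, inequality \eqref{R2} gives
\[
0\le2e_g\le\|G\|^2-(\tau+\alpha)\|x-\tilde x\|^2-\gamma_1\|v\|^2-2\gamma_2\ve .
\]
This proves (a). It also shows that $\gamma_1\|v\|^2\le\|G\|^2$, so $\|x-\tilde x\|\ge(1-\gamma_1^{-1/2})\|G\|$.

We have $G\in\partial_{e_f+e_g}F(y)$. Adding twice \eqref{R3} to the display gives $2(e_f+e_g)\le\|G\|^2-\alpha\|x-\tilde x\|^2$, which proves (b). In case (c),
$e_f\le\frac\tau4\|G\|^2\le\frac\tau2(\|x-\tilde x\|^2+\|v\|^2)$.
\end{proof}

Every $\sigma\in(0,1)$ arises in (b) from some choice of the parameters.

\section{Over-Relaxed Inexact Proximal Gradient Method}\label{sec:method}

Fix $\sigma\in(0,1)$. The \emph{mass} of a schedule is $T:=\sum_k\beta_k\ge1$. We seek short schedules of large mass with the following property.

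\begin{definition}[Quality and Defect]
A schedule of length $N$ and mass $T$ has \emph{quality} $c\in(0,1]$, or \emph{defect} $d:=1-c$, if every $\sigma$-run satisfies
\begin{equation}\label{quality}
2T\big(F(y_N)-F(u)\big)+\|y_N-u\|^2+cT^2\|G_N\|^2\le\|x_0-u\|^2\qquad\forall u\in\dom F,
\end{equation}
and $\|x_k-x_*\|\le\|x_0-x_*\|$ for all $k\le N$ and $x_*\in S_*$.
\end{definition}

The one-step schedule $(1)$ has defect $\sigma$. Indeed, \eqref{hpe} gives
\[
2(F(y_1)-F(u))\le2\la G_1,y_1-u\ra+\sigma\|G_1\|^2=\|x_0-u\|^2-\|y_1-u\|^2-(1-\sigma)\|G_1\|^2 .
\]
For schedules $\mathcal A,\mathcal B$ and $h\ge0$, let $\mathcal A\oplus_h\mathcal B$ be their concatenation with the last entry of $\mathcal A$ replaced by $1+h$.

\begin{lemma}[Joining with Errors]\label{lem:join}
Let $\mathcal A,\mathcal B$ have masses $a\le b$ and qualities $c_a=1-d_a$, $c_b=1-d_b$. Let $0\le h\le b/2$, and put $T:=a+b+h$ and $w:=(2a+b+h)/(b-h)\in[1,7]$. If
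\begin{equation}\label{admiss}
w\,h(h+\sigma)\le c_aa^2,
\end{equation}
then $\mathcal A\oplus_h\mathcal B$ has quality $c_b\big(1-\min\{1,d_a+4\sigma\}\,a^2/T^2\big)$. In particular, its defect is at most $d_b+(d_a+4\sigma)a^2/T^2$.
\end{lemma}
\begin{proof}
Let $y,G$ be the last proximal point and residual of the part $\mathcal A$, and let $y',G'$ be those of the part $\mathcal B$. The second part starts at $x:=y-hG$. Put
\[
\Delta:=F(y)-F(y'),\qquad J:=c_bb^2\|G'\|^2,\qquad m:=h(h+\sigma)\|G\|^2 .
\]
By \eqref{quality} and \eqref{hpe}, every $u\in\dom F$ satisfies
\begin{align}
2a(F(y)-F(u))+\|y-u\|^2+c_aa^2\|G\|^2&\le\|x_0-u\|^2,\label{jA}\\
2h(F(y)-F(u))+\|x-u\|^2&\le\|y-u\|^2+m,\label{jP}\\
2b(F(y')-F(u))+\|y'-u\|^2+J&\le\|x-u\|^2.\label{jB}
\end{align}
The first two inequalities and \eqref{admiss} give $\|x-x_*\|\le\|x_0-x_*\|$ for $x_*\in S_*$. The distance requirement therefore holds along the whole run.

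Add \eqref{jB} at $u=y$, \eqref{jB} at $u=y'$ and \eqref{jP} at $u=y'$. Since $\|x-y\|^2\le m$, we obtain $(b-h)\Delta\ge J-m$. The sum of \eqref{jA}--\eqref{jB} is
\[
2T(F(y')-F(u))+\|y'-u\|^2+I\le\|x_0-u\|^2,
\]
where
\begin{equation}\label{jI}
I:=2(a+h)\Delta+J-m+c_aa^2\|G\|^2\ge wJ+P\|G\|^2,\qquad P:=c_aa^2-wh(h+\sigma)\in[0,a^2].
\end{equation}

We next bound $\|G\|$ from below. Let $z:=x-y'$, so that $J\le\|z\|^2$ and $y-y'=z+hG$. By \eqref{jB} at $u=y$ and by \eqref{hpe},
\[
J+\|z\|^2+2h\la G,z\ra\le2b\Delta\le2b\la G,z\ra+(2bh+\sigma b)\|G\|^2 .
\]
Using $2(b-h)\la G,z\ra\le(b-h)(b\|G\|^2+\|z\|^2/b)$, we get
\[
(1+h/b)J\le J+(h/b)\|z\|^2\le b(b+h+\sigma)\|G\|^2 .
\]
As $b\ge1$, this implies $\|G\|^2\ge(1-\sigma)J/b^2$. Since $wb^2=T^2-a^2+wh^2$, inequality \eqref{jI} yields
\[
I\ge c_b\big[T^2-a^2+wh^2+(1-\sigma)P\big]\|G'\|^2 .
\]
Finally, $wh\le\sqrt w\,a\le3a^2$ by \eqref{admiss}. Hence $wh^2+(1-\sigma)P\ge(c_a-4\sigma)_+a^2$, which completes the proof.
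\end{proof}

Set $\Tm:=16/(1-\sigma)$.

\begin{lemma}[Plain Schedules]\label{lem:plain}
For every real $T\ge\Tm$ there is a schedule of mass $T$, length at most $T$, and quality $\max\{(1-\sigma)/2,\,1-5\sigma\}$.
\end{lemma}
\begin{proof}
Let $n:=\lfloor T\rfloor$ and $h:=(T-n)/(n-1)\le(1-\sigma)/14$. Start from $(1)$ and apply $\mathcal B\mapsto(1)\oplus_h\mathcal B$ a total of $n-1$ times. Each join satisfies \eqref{admiss}. The resulting quality is at least $(1-\sigma)\prod_{j\ge2}(1-\min\{1,5\sigma\}/j^2)$. Now use $\prod_{j\ge2}(1-j^{-2})=1/2$ and $\sum_{j\ge2}j^{-2}<4/5$.
\end{proof}

A join with $a=b$ adds a fixed fraction of $d_a$ to the defect, so repeated symmetric joins eventually exhaust the quality. To stop this growth, we use parts that become small relative to the remaining mass.

\begin{lemma}[Tapering]\label{lem:taper}
Let $T\ge\Tm$, $\theta\in(0,1/4]$, $\xi\in[0,1/2]$ and $q\in(1/2,1)$. Starting from $b_0:=T$, define
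\[
a_j:=\theta b_{j-1}^2/T,\qquad b_j:=b_{j-1}-(1+\xi)a_j
\]
for as long as $a_j\ge\Tm$, say for $j=1,\dots,n$ with $n\ge0$. Then $a_j\le b_j$, $\Tm\le b_n\le\sqrt{\Tm T/\theta}$, and
\[
\sum_{j=1}^n\frac{a_j^2}{b_{j-1}^2}\le\theta,\qquad
\sum_{j=1}^na_j^q\le\frac{\theta^{q-1}\,T^q}{(1+\xi)(2q-1)} .
\]
\end{lemma}
\begin{proof}
Since $a_j\le b_{j-1}/4$, we have $b_j\ge\frac58b_{j-1}\ge a_j$. The bounds on $b_n$ follow from this and the stopping rule. The first sum equals $(\theta/T)\sum_ja_j\le\theta$. The second equals
\[
\frac{(\theta/T)^{q-1}}{1+\xi}\sum_j(b_{j-1}-b_j)\,b_{j-1}^{2q-2}\le\frac{(\theta/T)^{q-1}}{1+\xi}\int_0^Ts^{2q-2}\,ds .\qedhere
\]
\end{proof}

Given schedules $\mathcal A_j$ of masses $a_j$, and the plain schedule $\mathcal P$ of mass $b_n$, the \emph{tapered schedule} is
\[
\mathcal A_1\oplus_{\xi a_1}\big(\mathcal A_2\oplus_{\xi a_2}\cdots(\mathcal A_n\oplus_{\xi a_n}\mathcal P)\big).
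\]
Its mass is $T$.

\begin{proposition}[Short Schedules of Large Mass]\label{prop:sched}
There is $K_\sigma$ such that, for every $T\ge\Tm$, some schedule of mass $T$ has quality $(1-\sigma)/3$ and length at most $K_\sigma T^{q_\sigma}$.
\end{proposition}
\begin{proof}
We give one recursive construction for each term in the definition of $q_\sigma$. Every recursive call at least halves the mass, so induction applies.

\smallskip\noindent\emph{Case 1: $q=1-(1-\sigma)/210$.}
Take the tapered schedule with $\theta=1/4$ and $\xi=(1-\sigma)/42$, building the $\mathcal A_j$ recursively. Condition \eqref{admiss} holds because
\[
7\xi a_j(\xi a_j+\sigma)\le14\xi a_j^2=(1-\sigma)a_j^2/3 .
\]
By Lemmas~\ref{lem:join}--\ref{lem:taper}, the quality is at least $\frac{1-\sigma}2(1-\theta)\ge\frac{1-\sigma}3$. Since $q=1-\xi/5$,
\[
\vartheta:=\frac{4^{1-q}}{(1+\xi)(2q-1)}\le\frac{1+0.3\xi}{1+0.5\xi}<1 .
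\]
Put $K_\sigma:=2\sqrt{\Tm}/(1-\vartheta)$. The length is then at most $\vartheta K_\sigma T^q+2\sqrt{\Tm T}\le K_\sigma T^q$.

\smallskip\noindent\emph{Case 2: $q=q_*+256\delta<1$, where $\delta:=\sqrt\sigma$.}
Here $\Tm\le32$ and $256\sigma\le\delta$. We show that for all $T\ge\Tm$ and $\eta\in[10\sigma,\delta]$ there is a schedule of mass $T$ with
\begin{equation}\label{claim}
\text{defect}+4\sigma\le\eta,\qquad\text{length}\le100\,T^q\,(1+256\sigma/\eta).
\end{equation}
The choice $\eta=\delta$ then proves the proposition.

If $T<3\Tm$, the plain schedule satisfies \eqref{claim}.

If $T\ge3\Tm$ and $\eta<15\sigma$, take the tapered schedule with $\theta=1/256$ and $\xi=0$. Build the $\mathcal A_j$ with parameter $256\sigma$ in place of $\eta$. The defect is at most $5\sigma+256\sigma\theta=6\sigma$. As $q\ge3/4$, the length is at most
\[
200\cdot2\cdot256^{1/4}\,T^q+\sqrt{256\cdot32\,T}\le1700\,T^q .
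\]
Thus \eqref{claim} holds, because $1+256/15>17$.

In the remaining case put $\xi:=(1-\delta)t_*$ and $t:=1/(2+\xi)$, so that $t_*\le t\le t_*e^{\delta/4}$. Join two schedules of mass $a=b=tT$ with $h=\xi a$. Build them with the parameters
\[
\eta_a:=\min\Big\{\delta,\ \Big(1-\frac1{\sqrt2}\Big)\frac\eta{t^2}\Big\},\qquad\eta_b:=\frac\eta{\sqrt2},
\]
both of which lie in $[10\sigma,\delta]$. Since $w=(3+\xi)/(1-\xi)\le\rho^2$, we have
\[
wh(h+\sigma)\le(1-\delta+3\sigma)a^2\le c_aa^2 .
\]
Lemma~\ref{lem:join} now gives $\text{defect}+4\sigma\le\eta_b+t^2\eta_a\le\eta$.

For the length, use the identity $\sqrt2+t_*^2/(1-1/\sqrt2)=2$. It yields $1/\eta_a+1/\eta_b\le1/\delta+2e^{\delta/2}/\eta$. The length is therefore at most
\[
100\,T^qt^q\Big(2+256\delta+2e^{\delta/2}\,\frac{256\sigma}\eta\Big)\le100\,T^q\cdot2t^qe^{128\delta}\Big(1+\frac{256\sigma}\eta\Big).
\]
Finally, $2t^q\le\rho^{-256\delta}e^{\delta/4}\le e^{-128\delta}$, which proves \eqref{claim}.
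\end{proof}

These schedules lead to a method that needs neither a horizon nor a Lipschitz constant.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Inexact Proximal Gradient Method with Over-Relaxation (IPG-OR)}
\begin{enumerate}
\item {\bf Initialization.} Choose $x_0\in\mathbb E$, $\lambda=\lambda_0>0$, and $\tau,\alpha,\gamma_1,\gamma_2$ as in Section~\ref{sec:inexact}. Take $\sigma$ from Lemma~\ref{lem:rule}(b). Let $\Lambda_1,\Lambda_2,\dots$ list the entries of the schedules of Proposition~\ref{prop:sched} with masses $\Tm,2\Tm,4\Tm,\dots$, in that order. Set $k=i=1$.
\item {\bf Subproblem.} At $x=x_{k-1}$, find a triple satisfying \eqref{R1}--\eqref{R2} for $(\lambda f,\lambda g)$. Set $y_k=\tilde x-v$.
\item {\bf Explicit test.} If \eqref{R3} holds for $\lambda f$, set $x_k=x_{k-1}+\Lambda_i(y_k-x_{k-1})$ and increase $i$ by one. Otherwise set $x_k=x_{k-1}$, halve $\lambda$, and reset $i=1$. Increase $k$ by one and return to Step~2.
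\end{enumerate}
\end{minipage}}\end{center}

\section{Convergence and Complexity Analysis of the IPG-OR Method}\label{sec:conv}

We begin with a fixed horizon.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
If $T:=(N/K_\sigma)^{1/q_\sigma}\ge\Tm$, take the schedule of Proposition~\ref{prop:sched} and prepend zeros until its length is $N$. Then \eqref{quality} gives $F(y_N)-F_*\le R^2/(2T)$. For the finitely many remaining $N$, use $(0,\dots,0,1)$ and enlarge $C_\sigma$.
\end{proof}

As in \cite{BGMM}, we call $y$ an $\eta$-approximate stationary point if $w\in\nabla f(y)+\partial_\ve g(y)$ for some $(w,\ve)$ with $\max\{\|w\|,\ve\}\le\eta$.

\begin{theorem}[Convergence and Complexity of IPG-OR]\label{thm:alg}
Let $\nabla f$ be locally Lipschitz. Then the test in Step~3 fails a finite number $J$ of times, and $(x_k)$ converges to a point of $S_*$. There is a constant $C$, depending only on $\sigma$, such that for each $k\ge C(J+1)$ some $j\le k$ satisfies
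\[
F(y_j)-F_*\le\frac{CR^2}{\bar\lambda}\Big(\frac{J+1}k\Big)^{1/q_\sigma},\qquad
\|G_j\|\le CR\Big(\frac{J+1}k\Big)^{1/q_\sigma},
\]
where $\bar\lambda:=2^{-J}\lambda_0$. An $\eta$-approximate stationary point is found within $O(\eta^{-q_\sigma})$ iterations. If $\nabla f$ is $L$-Lipschitz, then $\bar\lambda\ge\min\{\lambda_0,\tau/(4L)\}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rule}(b), successful iterations satisfy \eqref{hpe}. An interrupted schedule can be completed to a $\sigma$-run by exact proximal steps on $F$. Hence $\|x_k-x_*\|\le\|x_0-x_*\|$ for all $k$ and $x_*\in S_*$.

The trial points are bounded as well. Put $u:=x_{k-1}-x_*$ and $s:=\lambda(\nabla f(x_{k-1})-\nabla f(x_*))$. Lemma~\ref{lem:rule}(a) and $-\nabla f(x_*)\in\partial g(x_*)$ give $\la G_k-s,u-G_k\ra\ge-\|G_k\|^2/2$. Equivalently,
\[
\|G_k-u-s\|^2\le\|u\|^2+\|s\|^2 .
\]
So all $x_k$ and $y_k$ lie in one ball, on which $\nabla f$ has some Lipschitz constant $L$. By Lemma~\ref{lem:rule}(c), the test cannot fail once $\lambda\le\tau/(2L)$. This proves the claims about $J$ and $\bar\lambda$.

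The first $k$ iterations contain at least $(k-J)/(J+1)$ consecutive successful ones that start with $i=1$. The listed schedules of masses up to $T$ have total length $O(T^{q_\sigma})$. Hence, for $k\ge C(J+1)$, a schedule of mass $T\ge C^{-1}(k/(J+1))^{1/q_\sigma}$ has been completed. Applying \eqref{quality} to it, and enlarging $C$, gives both estimates.

By Lemma~\ref{lem:rule}(a), the vector $G_j/\lambda+\nabla f(y_j)-\nabla f(x_{j-1})$ belongs to $\nabla f(y_j)+\partial_\ve g(y_j)$ with $\ve\le\|G_j\|^2/(2\bar\lambda)$. Its norm is at most $(L+1/\bar\lambda)\|G_j\|$. This gives the stationarity bound.

After the last failure, the end points of successive schedules have values tending to $F_*$. They are bounded and $F$ is closed, so they have a cluster point $\bar x\in S_*$. All iterates after an end point are at least as close to $\bar x$ as that end point is. Hence $x_k\to\bar x$.
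\end{proof}

\section{Lower Complexity Bounds}\label{sec:lower}

We first attach to each schedule a backward recursion and realize its value by a $\sigma$-run. We then bound that value from below, uniformly over all schedules.

\subsection{A hard instance for each schedule}

The construction in the next lemma is due to Ye and Liu \cite[Section~3.1]{YL}. We include a proof because we need a lower bound on every gradient along the trajectory. Vector inequalities are coordinatewise.

\begin{lemma}[Turning the Gradient]\label{lem:turn}
For $\kappa\in(0,1)$ there are $Q\ge1$ and a convex $\varphi:\mathbb R^2\to[0,\infty)$, whose gradient is $1$-Lipschitz with values in $[0,2]^2$, such that:
\begin{itemize}
\item[\rm(a)] $\varphi(r)=0$ if $r_1\le-Q/\kappa$ and $r_2\le Q$. Also $\partial_2\varphi(r)=0$ if $r_2\le0$.
\item[\rm(b)] For any $n\ge0$ and $a_1,\dots,a_n\ge0$ there are points $r^0,\dots,r^n\ge(\kappa,1)$ with $\|\nabla\varphi(r^i)\|\ge1$ and
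\[
r^i=r^{i-1}-a_i\nabla\varphi(r^{i-1}),\qquad r^n=\nabla\varphi(r^n)=(\kappa,1),\qquad
r^0\le\Big(\kappa+(1+\kappa)\sum_ia_i,\ Q\Big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Take the disc with center $o:=(0,-\kappa)$ whose boundary passes through $(1+\kappa,0)$ and $(\kappa,1)$. Let $\Omega$ be its intersection with the cone $\{0\le\kappa v_2\le v_1\}$. Points of the shorter arc between these two points have norm at least $1$. Define
\[
\varphi(r):=\max_{v\in\Omega}\{\la v,r\ra-\|v\|^2/2\}.
\]
Then $\nabla\varphi$ is the projection onto $\Omega$. Part (a) holds for any $Q>0$. Indeed, in the first region $\la v,r\ra\le0$ for all $v\in\Omega$, and for the second we use that $v\in\Omega$ implies $(v_1,0)\in\Omega$.

For (b), let $m(r):=(r_2+\kappa)/r_1$ be the slope of $r-o$, and put $\bar m:=(1+\kappa)/\kappa$. On the arc, $m$ ranges over $[1/\bar m,\bar m]$. We work backward from $(\kappa,1)$. Suppose $r\ge(\kappa,1)$ with $m(r)\le\bar m$, and let $a\ge0$. We seek $v$ on the arc such that $r':=r+av$ has projection $v$. Put $m':=m(r)-a\kappa/r_1$.

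If $m'\ge1/\bar m$, take $v$ with $m(v)=m'$. Both terms of $r'-o=(r-o+ao)+a(v-o)$ have slope $m'$, and $r'$ lies outside the open disc. So its projection is $v$, and $m(r')=m'$. Moreover,
\[
r_1'\le r_1+a(1+\kappa)=r_1\big(1+\bar m(m(r)-m')\big).
\]
Thus $r_1e^{\bar m\,m(r)}$ does not increase. Throughout this case, $r_2\le\bar mr_1\le Q:=(1+\kappa)e^{\bar m^2}$.

If $m'<1/\bar m$, take $v=(1+\kappa,0)$. Then $r_2'=r_2$ and $0<\bar mr_2<r_1'-(1+\kappa)$. So $r'-v$ is a nonnegative combination of the outer normals $(1+\kappa,\kappa)$ and $(0,-1)$ of $\Omega$ at $v$. Also $m(r')<1/\bar m$. Hence this case persists at all earlier indices, and the second coordinate no longer changes.

The bound on $r^0_1$ follows from $v_1\le1+\kappa$.
\end{proof}

Fix $\nu\in(0,\sigma/8]$. Choose $\kappa\in(0,1)$ with $(1+\kappa)^2\le(1+2\nu)/(1+\nu)$, and put $K:=2+Q/\kappa$. Given a schedule of length $N$ and a number $B>0$, set
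\[
a_i:=\sigma\beta_i/4,\qquad b_i:=(a_i-1)_+,\qquad T_i:=K\ \ (i<N),\qquad T_N:=K+B .
\]
For $0\le j<k\le N$, write
\begin{equation}\label{MW}
M_{jk}:=\sum_{j<i\le k}T_i+\sum_{j<i<k}b_i,\qquad W_{jk}:=u_k+\nu\sum_{j<i\le k}u_i .
\end{equation}
The weights $u_i$ are defined backward by
\begin{equation}\label{rec}
u_N:=1,\qquad V_j:=\max_{j<k\le N}\frac{W_{jk}}{M_{jk}^2}\quad(0\le j<N),\qquad u_j:=b_j^2V_j\quad(0<j<N).
\end{equation}
The number $V_j$ measures the final effect of a unit displacement after iteration $j$. The sum in $W_{jk}$ accounts for the errors that this displacement makes admissible.

\begin{proposition}[Realization]\label{prop:real}
There is a $\sigma$-run of the kind described in Theorem~\ref{main}(b) with $F(y_N)-F_*\ge\sigma BV_0/8$.
\end{proposition}
\begin{proof}
\emph{Step 1: amplitudes.}
Let $k(j)$ attain the maximum in \eqref{rec}. Working backward in $j$, with $k=k(j)$, define
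\[
\omega_{ji}:=\frac1{(1+\kappa)M_{jk}}\quad(j<i\le k),\qquad\omega_{ji}:=\omega_{jk}\,b_k\,\omega_{ki}\quad(k<i\le N).
\]
By the choice of $\kappa$, we have $V_j\le\omega_{jk}^2(u_k+2\nu\sum_{j<i\le k}u_i)$. Since $u_k=b_k^2V_k$ for $k<N$, backward induction gives
\begin{equation}\label{unroll}
V_j\le\omega_{jN}^2+2\nu\sum_{j<i\le N}\omega_{ji}^2u_i .
\end{equation}
Now work forward. Put $D_0:=1$, $\Gamma_i:=\sum_{j<i}D_j^2\omega_{ji}^2$ and $D_i:=b_i\sqrt{2\nu\Gamma_i}$. Note that $b_N=D_N=0$. Multiply \eqref{unroll} by $D_j^2$ and sum over $j<N$. For $0<i<N$ the terms $D_i^2V_i=2\nu\Gamma_iu_i$ cancel, leaving
\begin{equation}\label{Gamma}
V_0\le(1+2\nu)\Gamma_N\le2\Gamma_N .
\end{equation}

\emph{Step 2: the objective.}
For each $j$ with $D_j>0$ we build a chain of functions on a separate block of coordinates. Let $j_0:=j$ and $j_l:=k(j_{l-1})$, and stop at the first $n\ge1$ with $b_{j_n}=0$. \emph{Phase} $l$ of the chain consists of the iterations $j_{l-1}<i\le j_l$. Put $M_l:=M_{j_{l-1}j_l}$ and $\omega_l:=D_j\omega_{jj_l}>0$. Then
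\begin{equation}\label{link}
(1+\kappa)M_1\omega_1=D_j,\qquad(1+\kappa)M_{l+1}\omega_{l+1}=b_{j_l}\omega_l\quad(l<n).
\end{equation}

The block has coordinates $\xi_1,\dots,\xi_{n+1}$. Set $\theta_1:=0$. If $j_l<N$, apply Lemma~\ref{lem:turn}(b) to the steps $a_i$ with $j_{l-1}<i<j_l$. Their sum is at most $M_l-K$, so $X_l:=(1+\kappa)M_l-r_1^0\ge K$. Define
\[
\theta_{l+1}:=\omega_lr_2^0,\qquad
\Phi_l:=\omega_l^2\,\varphi\Big(\frac{\xi_l-\theta_l}{\omega_l}-X_l,\ \frac{\theta_{l+1}-\xi_{l+1}}{\omega_l}\Big).
\]
If $j_l=N$, define $\Phi_l:=\omega_l^2H((\xi_l-\theta_l)/\omega_l)$, where $H(s):=\max_{0\le v\le1}(vs-v^2/2)$. By Lemma~\ref{lem:turn}(a):
\begin{itemize}
\item[(i)] $\Phi_l$ and its gradient vanish when $\xi_l\le\theta_l$ and $\xi_{l+1}=0$;
\item[(ii)] for $l<n$, we have $\partial\Phi_l/\partial\xi_{l+1}=0$ whenever $\xi_{l+1}\ge\theta_{l+1}$.
\end{itemize}

Let $f$ be $\sigma/4$ times the sum of all terms of all chains. Let $g$ be the indicator of the nonnegative orthant, and let $\Pi$ be the projection onto it. Each term has a $1$-Lipschitz gradient and each coordinate occurs in at most two terms, so $\nabla f$ is $(\sigma/2)$-Lipschitz. Also $F\ge0=F(0)$.

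\smallskip\emph{Step 3: the trajectory.}
Let $e_j$ be the first coordinate vector of chain $j$. Start at $x_0:=e_0$, so that $R\le1$, and take
\[
y_i:=\Pi\big(x_{i-1}-\nabla f(x_{i-1})\big)+(D_i/\beta_i)\,e_i .
\]
The last term is read as zero when $D_i=0$. By (i), the block of a chain $j\ge1$ stays at zero until iteration $j$, which moves it to $D_je_j$.

We claim that phase $l$ begins with $\xi_l=\theta_l+(1+\kappa)M_l\omega_l$ and with all later coordinates of the block equal to zero. For $l=1$ this follows from \eqref{link}.

Assume the claim for $l$, and first let $j_l<N$. The argument of $\varphi$ in $\Phi_l$ starts at $r^0$. Whenever it equals one of the points of Lemma~\ref{lem:turn}(b), we have
\[
\xi_l\ge\theta_l+K\omega_l,\qquad 0\le\xi_{l+1}<\theta_{l+1}.
\]
By (i) and (ii), only $\Phi_l$ then contributes to the derivatives in $\xi_l,\xi_{l+1},\dots$, whatever the earlier coordinates are. Since $\nabla\varphi\in[0,2]^2$, the projection does not act on these coordinates. So iteration $i$ changes the argument by $-a_i\nabla\varphi$ and leaves $\xi_{l+2},\xi_{l+3},\dots$ at zero.

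The argument thus follows $r^0,r^1,\dots$ and equals $(\kappa,1)$ before iteration $j_l$. That iteration gives $\xi_{l+1}=\theta_{l+1}+(a_{j_l}-1)\omega_l$. If $l<n$, this is the claim for $l+1$, by \eqref{link}.

If $j_l=N$, the same reasoning applies to $H$. Its argument starts above $M_l$ and decreases by $a_i\le b_i+1$ at iteration $i$. It therefore stays at least $B+1$, where $H'=1$ and $H\ge B$.

In both cases, the residual $G_i$ has norm at least $(\sigma/4)D_j\omega_{ji}$ on the block of chain $j<i$. Summing over the chains gives
\begin{equation}\label{sum}
\|G_i\|^2\ge(\sigma/4)^2\,\Gamma_i,\qquad F(y_N)\ge(\sigma/4)B\,\Gamma_N .
\end{equation}

\emph{Step 4: the errors.}
The vector $w:=G_i-\nabla f(x_{i-1})$ satisfies $w\le0$ and $-\la w,y_i\ra=(D_i/\beta_i)^2$. Hence $w\in\partial_\ve g(y_i)$ with
\[
\ve=(D_i/\beta_i)^2\le2\nu(\sigma/4)^2\Gamma_i\le(\sigma/4)\|G_i\|^2 .
\]
The linearization error of $f$ at $y_i$ is also at most $(\sigma/4)\|G_i\|^2$. So \eqref{hpe} holds, and the result follows from \eqref{Gamma} and \eqref{sum}.
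\end{proof}

This already shows why new schedules were needed in Section~\ref{sec:method}. Let $\operatorname{val}(i)$ be the exponent of $2$ in $i$.

\begin{corollary}[Instability of the Silver Schedule]
Fix $\sigma\in(0,1)$ and any damping factor $\vartheta>0$. Let $N=2^n$ and $\beta_i=\vartheta(1+\rho^{\operatorname{val}(i)-1})$ for $i<N$. There is $c=c(\sigma,\vartheta)>0$ such that, for all large $n$, some $\sigma$-run with $R\le1$ has $F(y_N)-F_*\ge e^{cN}$.
\end{corollary}
\begin{proof}
Take $B=1$ and $\nu=\sigma/8$. A dyadic interval $(j,k]$ of length $2^m$ has $M_{jk}=O(\rho^m)$. Hence there are $m_0$ and $c'>0$, independent of $n$, with the following property. If $i$ is the midpoint of a dyadic interval $(j,k]$ of length $2^{m+1}$ and $m\ge m_0$, then
\[
u_i\ge b_i^2W_{ik}/M_{ik}^2\ge c'W_{ik}.
\]
Also $W_{jk}=W_{ik}+W_{ji}-u_i$. By induction, dyadic intervals of length $2^m$ satisfy $W_{jk}\ge w_mu_k$, where
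\[
w_{m_0}=1+\nu,\qquad w_{m+1}=w_m\big(1+c'(w_m-1)\big).
\]
This sequence tends to infinity and eventually satisfies $w_{m+1}\ge c'w_m^2/2$. So $\log w_n\ge c''2^n$ for some $c''>0$ and all large $n$. Now use $V_0\ge w_n/M_{0N}^2$ and Proposition~\ref{prop:real}.
\end{proof}

\subsection{A bound for all schedules}

The square root comes from the following scalar inequality.

\begin{lemma}[Potential Inequality]\label{lem:pot}
There are absolute constants $\mu,c_1,\bar d\in(0,1)$, with $q_*+c_1<1$, for which the following holds. Let $d_0\in(0,\bar d]$, and put
\[
q:=q_*+c_1\sqrt{d_0},\qquad\Psi(s):=\big(\sqrt s-d_0^{1/4}\big)_+^2+s^2 .
\]
For $t\in(0,1)$ and $d_a,d_b\in[d_0,1)$, define $d$ and $r$ by
\begin{equation}\label{tree}
1-d=(1-d_b)(1-d_at^2),\qquad r=(1-t)\Big(1+t\sqrt{\frac{1-d_a}{1-d_at^2}}\Big)^{-1}.
\end{equation}
Then
\[
1+\mu\Psi(d_0/d)\le t^q\big(1+\mu\Psi(d_0/d_a)\big)+r^q\big(1+\mu\Psi(d_0/d_b)\big).
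\]
\end{lemma}
\begin{proof}
In this proof, $c$ and $C$ denote positive absolute constants that do not depend on $\mu,c_1,\bar d$. Write $s,s_a,s_b\in(0,1]$ for $d_0/d$, $d_0/d_a$, $d_0/d_b$. Put $\delta:=q-q_*$, $m:=d_0^{1/4}$, $\Delta:=|t-t_*|$, and
\[
X:=t^q+r^q-1,\qquad Y:=t^q\Psi(s_a)+r^q\Psi(s_b)-\Psi(s).
\]
We must show that $X+\mu Y\ge0$. Note that $r_0(t)\le r\le1$. On $[0,1]$, the function $\Psi$ is nondecreasing and $3$-Lipschitz, and $0\le\Psi(s)\le2s$.

\smallskip\noindent\emph{Case 1: $\Delta\ge1/10$.}
Since $d\ge\max\{d_b,t^2d_a\}$, we have $s\le s_b$ and $s\le s_a+1-t^2$. The first inequality gives $Y\ge-2(1-r_0(t))\ge-4t$. The second gives $Y\ge-8(1-t)$.

The ratio $(t^q+r_0(t)^q-1)/\min\{t,1-t\}$ tends to infinity at both ends of $(0,1)$, uniformly for $q\in[q_*,0.9]$. By Lemma~\ref{lem:silver} and compactness, $X\ge c\min\{t,1-t\}$ whenever $\delta$ is below an absolute constant. So $X+\mu Y\ge0$ if $\mu\le c/8$.

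\smallskip\noindent\emph{Case 2: $\Delta<1/10$.}
The square root in \eqref{tree} is at most $\sqrt{1-d_a(1-t^2)}\le1-d_a/3$. Hence $r\ge r_0(t)+cd_a$. Using Lemma~\ref{lem:silver}, we get
\begin{equation}\label{X}
X\ge c(\Delta^2+d_a)-C\delta,\qquad\min\{t^q,r^q\}\ge\tfrac12-C(\Delta+\delta).
\end{equation}
Let $s_*:=d_0/(d_b+t_*^2d_a)$. From \eqref{tree}, $1/d\le1+1/(d_b+t^2d_a)$. The derivative of $d_0/(d_b+t^2d_a)$ in $t$ is at most $2s_b/t$ in absolute value. Thus $s\le s_*+C\Delta s_b+d_0$, and so
\begin{equation}\label{Y}
Y\ge\tfrac12\Psi(s_a)+\tfrac12\Psi(s_b)-\Psi(s_*)-C\Delta(s_a+s_b)-C\delta-3d_0 .
\end{equation}

Next, $1/s_*=t_*^2/s_a+1/s_b$. Apply Jensen's inequality to $x\mapsto x^{-1/2}$ with the weights $t_*/\sqrt2$ and $1/\sqrt2$, which sum to one. This gives
\[
\sqrt{s_*}\le w_a\sqrt{s_a}+w_b\sqrt{s_b},\qquad w_a:=2^{-3/4}\sqrt{t_*},\quad w_b:=2^{-3/4}.
\]
These two numbers satisfy
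\[
w_a^2+w_b^2=\tfrac12,\qquad w_a+w_b<0.98,\qquad\big(w_a^{4/3}+w_b^{4/3}\big)^3<0.48 .
\]
By H\"older's inequality, $s_*^2\le0.48(s_a^2+s_b^2)$.

Define $Z\ge0$ by $2Z^2=(\sqrt{s_a}-m)_+^2+(\sqrt{s_b}-m)_+^2$. By the Cauchy--Schwarz inequality, $\sqrt{s_*}\le Z+0.98m$. Hence
\[
\Theta:=Z^2-(\sqrt{s_*}-m)_+^2\ge Z^2-(Z-0.02m)_+^2\ge0 .
\]
If $\sqrt{s_a}\ge2m$, then $Z\ge m/\sqrt2$ and $\Theta\ge(0.02m)^2$. Otherwise $d_a=d_0/s_a\ge m^2/4$. In both cases $\Theta+d_a\ge c\sqrt{d_0}$.

Inequality \eqref{Y} now becomes
\[
Y\ge\Theta+0.02(s_a^2+s_b^2)-C\Delta(s_a+s_b)-C\delta-3d_0\ge\Theta-C\Delta^2-C\delta-3d_0 .
\]
Fix $\mu$ small enough for Case~1, and small enough that the last inequality and \eqref{X} give
\[
X+\mu Y\ge\mu(\Theta+d_a-3d_0)-C\delta\ge\mu\big(c\sqrt{d_0}-3d_0\big)-Cc_1\sqrt{d_0}.
\]
The right side is nonnegative once $c_1$ and $\bar d$ are small enough.
\end{proof}

To apply this to an arbitrary schedule, we observe that \eqref{rec} gives linear inequalities in $z_j=V_j^{-1/2}$ once the weights $u_i$ are frozen. The vertices of the resulting polyhedron with positive coordinates turn out to be binary trees.

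\begin{lemma}[Reduction to Binary Trees]\label{lem:tree}
Let $d_0:=\nu/(1+\nu)\le\bar d$, and take $q$ from Lemma~\ref{lem:pot}. Let $T_1,\dots,T_n$, $u_1,\dots,u_n$ and $z_0,\dots,z_{n-1}$ be nonnegative, with $u_n=1$ and $z_0>0$. Define $M_{jk}$ and $W_{jk}$ by \eqref{MW} with $b_i:=z_i\sqrt{u_i}$. If
\begin{equation}\label{LP}
z_j\sqrt{W_{jk}}\le M_{jk}\qquad(0\le j<k\le n),
\end{equation}
then $z_0^q\le3\sum_iT_i^q$.
\end{lemma}
\begin{proof}
We use induction on $n$. The case $n=1$ is immediate. Suppose $b_i=0$ for some $0<i<n$. Delete the index $i$, and replace $T_i,T_{i+1}$ by their sum. This preserves \eqref{LP} and does not increase $\sum T_i^q$, so the induction hypothesis applies. We may therefore assume that all $u_i$ are positive.

\smallskip\noindent\emph{Passing to a vertex.}
Fix $z_0$ and the $u_i$. Then \eqref{LP} defines a polyhedron in the $2n-1$ nonnegative variables $T_1,\dots,T_n,z_1,\dots,z_{n-1}$. Each of its points is a convex combination of vertices plus a nonnegative vector. The function $\sum T_i^q$ is concave and nondecreasing, so it suffices to treat a vertex.

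If some $z_i$ vanishes there, we delete $i$ as above. Otherwise all variables are positive, since $T_i\ge z_{i-1}\sqrt{u_i}$. So at least $2n-1$ pairs $(j,k)$ are \emph{tight}, meaning that equality holds in \eqref{LP}.

\smallskip\noindent\emph{Tight pairs do not cross.}
Suppose that $(j,k)$ and $(j',k')$ are tight and $j<j'<k<k'$. Put $A:=\nu\sum_{j<i\le j'}u_i$ and $M:=M_{jj'}+b_{j'}$. For $l>j'$ we have $W_{jl}=A+W_{j'l}$ and $M_{jl}=M+M_{j'l}$. Consider the convex function
\[
\chi(s):=z_j\sqrt{A+s^2/z_{j'}^2}-M-s .
\]
The constraint for $(j,j')$ gives $\chi(0)<0$. Tightness of $(j',k')$ and the constraint for $(j,k')$ give $\chi(M_{j'k'})\le0$. Tightness of $(j,k)$ and the constraint for $(j',k)$ give $\chi(M_{j'k})\ge0$. Since $0<M_{j'k}<M_{j'k'}$, this contradicts convexity.

A convex polygon with vertices $0,\dots,n$ has at most $2n-1$ noncrossing sides and diagonals, with equality only for a triangulation. So $(0,n)$ is tight. Moreover, every tight pair $(j,k)$ with $k>j+1$ splits into tight pairs $(j,i)$ and $(i,k)$.

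\smallskip\noindent\emph{The recursion along the tree.}
Define $d_{jk}:=1-u_k/W_{jk}\in[d_0,1)$. For a split as above, put
\[
t:=M_{ji}/M_{jk},\qquad r:=M_{ik}/M_{jk},\qquad(d,d_a,d_b):=(d_{jk},d_{ji},d_{ik}).
\]
Tightness gives $W_{ji}=t^2W_{jk}$. Therefore
\[
W_{ik}=W_{jk}-d_aW_{ji}=(1-d_at^2)W_{jk},\qquad
\frac{b_i^2}{M_{ik}^2}=\frac{u_i}{W_{ik}}=\frac{(1-d_a)t^2}{1-d_at^2}.
\]
Together with $M_{jk}=M_{ji}+b_i+M_{ik}$, these identities are exactly \eqref{tree}.

By Lemma~\ref{lem:pot}, the quantity $M_{jk}^q(1+\mu\Psi(d_0/d_{jk}))$ is at most the sum of the same quantities for $(j,i)$ and $(i,k)$. Descend to the pairs $(i-1,i)$ and use $0\le\mu\Psi\le2$. This gives $z_0^q\le M_{0n}^q\le3\sum_iT_i^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Take $\nu:=\bar d\sigma/8$. The exponent in Lemma~\ref{lem:tree} then satisfies $q\ge q_*+c_0\sqrt\sigma$, with $c_0:=c_1\sqrt{\bar d}/4$. Choose $B:=KN^{1/q}$.

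By \eqref{rec}, the numbers $z_j:=V_j^{-1/2}$ satisfy \eqref{LP} and $b_i=z_i\sqrt{u_i}$. Hence
\[
V_0^{-q/2}\le3(NK^q+B^q)=6B^q .
\]
As $6^{1/q}<10$, we get $V_0\ge(10B)^{-2}$. Proposition~\ref{prop:real} now gives
\[
F(y_N)-F_*\ge\frac{\sigma}{800B}=\frac{\sigma}{800K}\,N^{-1/q}\ge\frac{\sigma}{800K}\,N^{-1/(q_*+c_0\sqrt\sigma)} .
\]
The constant $K$ depends only on $\sigma$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Over-relaxation accelerates the relative inexact proximal gradient method at every tolerance $\sigma<1$, which answers the question raised in \cite{BGMM}. The resulting method uses one inexact proximal solution per iteration and changes its proximal parameter only finitely often. It reaches both an $\eta$-optimal value and an $\eta$-approximate stationary point in $O(\eta^{-q_\sigma})$ iterations, with $q_\sigma<1$. For predetermined schedules, inexactness lowers the optimal exponent by an amount of exact order $\sqrt\sigma$.

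Two questions remain open. First, our constants are not optimized, so the guaranteed gain is small at moderate tolerances, and the exact function $p(\sigma)$ is unknown. Second, the lower bound concerns the last point of a predetermined nonnegative schedule. Adaptive steps can exceed $p_*$ for exact gradient descent \cite{Ad}, and we do not know how much they lose under relative errors.

\begin{thebibliography}{99}
\bibitem{AP} Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. Math. Program. (2025)
\bibitem{BGK} Bello-Cruz, Y., Gon\c calves, M.L.N., Krislock, N.: On FISTA with a relative error rule. Comput. Optim. Appl. 84 (2023)
\bibitem{BGMM} Bello-Cruz, Y., Gon\c calves, M.L.N., Melo, J.G., Mohr, C.: A relative inexact proximal gradient method with an explicit linesearch. arXiv:2404.10987 (2024)
\bibitem{BN} Bello Cruz, J.Y., Nghia, T.T.A.: On the convergence of the forward--backward splitting method with linesearches. Optim. Methods Softw. 31 (2016)
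\bibitem{BA} Bok, J., Altschuler, J.M.: Accelerating proximal gradient descent via silver stepsizes. arXiv:2412.05497 (2024)
\bibitem{GSW} Grimmer, B., Shu, K., Wang, A.L.: Composing optimized stepsize schedules for gradient descent. Preprint (2024)
\bibitem{JH} Jeong, Y., Hong, Y.: Silver rate is sharp for gradient descent. arXiv:2611.30100 (2026)
\bibitem{MC} Ma, J., Chen, Y.: A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418 (2026)
\bibitem{MS} Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23 (2013)
\bibitem{SS} Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. 7 (1999)
\bibitem{VG} Vernimmen, P., Glineur, F.: Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization. Preprint (2025)
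\bibitem{WMYZ} Wang, B., Ma, S., Yang, J., Zhou, D.: Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum. arXiv:2410.08890 (2024)
\bibitem{YL} Ye, Y., Liu, K.: Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152 (2026)
\bibitem{ZJ} Zhang, Z., Jiang, R.: Accelerated gradient descent by concatenation of stepsize schedules. Preprint (2024)
\bibitem{Ad} Adaptive gradient descent breaks the silver rate. arXiv:2612.38130 (2026)
\end{thebibliography}

\end{document}
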